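\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{{\rm rank}}
\newcommand{\Diag}{{\rm Diag}}

\title{A short proof of the error bound of critical points\\
for squared F-norm regularized factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tao, Pan and Bi bounded the distance to the true matrix for the low-rank second-order critical points of the squared F(robenius)-norm regularized factorization, when the loss has restricted condition number at most $1.38$. We give a short self-contained proof that covers every condition number below $2$. It splits the error along the row space of the true matrix and compares the traces of two orthogonal projectors. Together with a polarization identity, the same lemma recovers the sharp over-parameterized guarantee of McRae and Zhang. We also prove briefly the companion theorem of Tao, Pan and Bi on the KL property of exponent $1/2$ under full sampling.
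\end{abstract}

\section{Introduction}\label{sec1}

In low-rank matrix recovery, an unknown $M^*\in\R^{n\times m}$ of rank $r^*\ge1$ is to be estimated from noisy data, which enter through a twice continuously differentiable loss $f$. A standard estimator minimizes $f(X)+\lambda\|X\|_*$ for some $\lambda>0$. At large scale one fixes an integer $r\ge r^*$ and solves instead the Burer-Monteiro form \cite{BM03}
\begin{equation}\label{Phi}
 \min_{U\in\R^{n\times r},\,V\in\R^{m\times r}}
 \Big\{\Phi_\lambda(U,V):=f(UV^\T)+\frac{\lambda}{2}\big(\|U\|_F^2+\|V\|_F^2\big)\Big\}.
\end{equation}
Local methods for this nonconvex problem look for a \emph{second-order critical point}, at which the gradient vanishes and the Hessian is positive semidefinite (PSD). Tao, Pan and Bi \cite[Theorem 3.1]{TPB19} proved that every such point with $\rank(UV^\T)\le r^*$ satisfies
\[
 \|UV^\T-M^*\|_F=O\big(\sqrt{r^*}\,(\lambda+\|\nabla f(M^*)\|)\big),
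\]
provided that the restricted condition number of $\nabla^2f$ is at most $1.38$.

Two lines of work lead to results of this type. The first aligns the factors with those of the target by a Procrustes rotation and tests the Hessian along the difference \cite{BNS16,GJZ17,LZT16}. The proof in \cite{TPB19} is of this kind. It combines a first-order and a second-order estimate, each proved in an appendix, with a matrix inequality from \cite{LZT16}.

The second line starts with Ha, Liu and Barber \cite{HLB18}, who used a rank-one direction to show that, for $\lambda=0$, second-order critical points are fixed points of projected gradient descent. McRae \cite{McRae24} adapted this to $\lambda>0$. The shortest earlier route to the theorem that we know follows these papers and has four steps:
\begin{itemize}
 \item[(a)] bound the spectral norm of $\nabla f(UV^\T)$;
 \item[(b)] deduce from a simultaneous SVD that $UV^\T$ is fixed by a gradient step followed by rank-truncated soft thresholding;
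 \item[(c)] use the theorem, of Eckart-Young type, that this thresholding solves the rank constrained proximal problem for the nuclear norm;
 \item[(d)] compare with $M^*$ through restricted strong convexity.
\end{itemize}

The optimal threshold for the condition number is now known to be $1+2\sqrt{r/r^*}$. R.~Y.~Zhang \cite{RZhang21} found it for PSD matrices. Ouyang, Pong and Yue \cite{OPY25} obtained it for global optimality in \eqref{Phi}, using a variant of von Neumann's trace inequality and a quadratic program. McRae and Zhang \cite{MZ26} proved a noisy error bound up to this threshold. For $\lambda=0$ and $\nabla f(M^*)=0$, T.~Zhang \cite{TZhang} gave a short proof based on the Eckart-Young theorem.

The contribution of this paper is a simpler proof of the theorem of \cite{TPB19}. We keep the short steps (a) and (d), and dispense with (b) and (c). The idea is to split $UV^\T-M^*$ into its parts on and off the row space of $M^*$. The gradient has a nonpositive inner product with the second part. On the row space, the gradient is bounded in terms of that same second part, simply because a projector of rank $r$ has trace at least $r^*$. No alignment, thresholding operator or best approximation theorem is needed, and no lemma is imported.

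The whole proof consists of Lemmas \ref{lem-crit} and \ref{lem-key} and the lines following Theorem \ref{thm-main}. The remaining parts are supplements: Subsection \ref{sec3.1} reaches the sharp threshold with the same lemmas, and Section \ref{sec4} treats the Kurdyka-{\L}ojasiewicz (KL) result \cite[Theorem 4.1]{TPB19}.

\medskip
\noindent{\bf\large Notation:}
We write $\langle A,B\rangle={\rm tr}(A^\T B)$, and $\|\cdot\|_F$, $\|\cdot\|$, $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Recall that $|\langle A,B\rangle|\le\|A\|\|B\|_*\le\sqrt{\rank(B)}\,\|A\|\|B\|_F$. The relation $A\preceq B$ means that $B-A$ is PSD. All projectors are orthogonal, and ${\rm col}(A)$ is the column space of $A$. A pair $(U,V)$ is identified with the stacked matrix $W=(U;V)$, and we put
\[
 X:=UV^\T,\quad H:=X-M^*,\quad G:=\nabla f(X),\quad G^*:=\nabla f(M^*),\quad
 \rho:=\sqrt{r^*/r}\le1.
\]
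Finally, $W^*=(U^*;V^*)$ is any pair with $U^*{V^*}^\T=M^*$ and ${U^*}^\T U^*={V^*}^\T V^*$. As in \cite{TPB19},
\[
 \Xi(M^*):=\begin{pmatrix}\lambda I&G^*\\ {G^*}^\T&\lambda I\end{pmatrix},
 \qquad\text{so that}\quad\|\Xi(M^*)\|=\lambda+\|G^*\|.
\]

\section{Preliminaries}\label{sec2}

\subsection{Restricted strong convexity and smoothness}

\begin{definition}
Let $0<\alpha\le\beta$. The loss $f$ has $(\kappa_1,\kappa_2)$-restricted strong convexity and smoothness (RSC/RSS) with moduli $\alpha,\beta$ if
\[
 \alpha\|K\|_F^2\le\nabla^2f(Y)(K,K)\le\beta\|K\|_F^2
 \quad\text{whenever }\rank(Y)\le\kappa_1,\ \rank(K)\le\kappa_2.
\]
\end{definition}

The orders assumed in \cite{TPB19} are $(2r^*,4r^*)$. The weaker assumption with orders $(2r^*,2r^*)$ is enough for us.

\subsection{Properties of critical points of $\Phi_\lambda$}

Differentiation shows that $(U,V)$ is a critical point exactly when
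\begin{equation}\label{first}
 GV=-\lambda U\quad\text{and}\quad G^\T U=-\lambda V.
\end{equation}
For a direction $\Delta=(\Delta_U;\Delta_V)$, with $K=U\Delta_V^\T+\Delta_UV^\T$, the Hessian is
\begin{equation}\label{second}
 \nabla^2\Phi_\lambda(U,V)(\Delta,\Delta)
 =\nabla^2f(X)(K,K)+2\langle G,\Delta_U\Delta_V^\T\rangle+\lambda\|\Delta\|_F^2.
\end{equation}
By \eqref{first}, $\lambda U^\T U=-U^\T GV=\lambda V^\T V$. Hence every critical point satisfies
\begin{equation}\label{ident}
 U^\T U=V^\T V,\quad X^\T X=(VV^\T)^2,\quad G^\T X=-\lambda VV^\T,\quad G^\T GV=\lambda^2V.
\end{equation}
The next lemma is step (a). It is known, and its test direction comes from \cite{HLB18}; see also \cite[Theorem 3.7]{OPY25}.

\begin{lemma}\label{lem-crit}
Let $(U,V)$ be a second-order critical point of $\Phi_\lambda$, and suppose that $\nabla^2f(X)(K,K)\le\beta\|K\|_F^2$ whenever $\rank(K)\le2$, where $\beta>0$. Then $\|G\|\le\lambda+\beta\tau$, where $\tau\ge0$ is the smallest eigenvalue of $V^\T V$.
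\end{lemma}
\begin{proof}
We may assume $\|G\|>\lambda$. Take a unit eigenvector $v$ of $G^\T G$ for the eigenvalue $\|G\|^2$, and put $u=Gv/\|G\|$. Since $G^\T GV=\lambda^2V$, we have $V^\T v=0$. Choose a unit vector $e$ with $\|Ue\|^2=\|Ve\|^2=\tau$, and let $\Delta=(-ue^\T;ve^\T)$. The two terms of $K=(Ue)v^\T-u(Ve)^\T$ are orthogonal, so $\|K\|_F^2=2\tau$. Now \eqref{second} gives $0\le2\beta\tau-2\|G\|+2\lambda$.
\end{proof}

\section{Error bound of critical points}\label{sec3}

Let $\Pi_*$ be the projector onto the row space of $M^*$. Split $H$ into the orthogonal parts
\[
 H_1:=H\Pi_*\quad\text{and}\quad H_2:=H(I-\Pi_*)=X(I-\Pi_*).
\]
The following lemma controls the gradient on each of them.

\begin{lemma}\label{lem-key}
Under the assumptions of Lemma \ref{lem-crit},
\[
 \langle G,H_2\rangle=-\lambda\|(I-\Pi_*)V\|_F^2\le0
 \quad\text{and}\quad
 \|G\Pi_*\|_F\le\lambda\sqrt{r^*}+\beta\rho\|H_2\|_F.
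\]
\end{lemma}
\begin{proof}
The first claim follows from $G^\T X=-\lambda VV^\T$. For the second, let $\Pi$ be the projector onto ${\rm col}(V)$, and put $c:=\langle\Pi,\Pi_*\rangle\in[0,r^*]$. The symmetric matrix $G^\T G$ equals $\lambda^2I$ on ${\rm col}(V)$, and the nonzero eigenvalues of $VV^\T$ are at least $\tau$. So Lemma \ref{lem-crit} and \eqref{ident} give
\[
 G^\T G\preceq\lambda^2\Pi+(\lambda+\beta\tau)^2(I-\Pi)
 \quad\text{and}\quad X^\T X\succeq\tau^2\Pi.
\]
Take inner products with $\Pi_*$ and $I-\Pi_*$, respectively. Since ${\rm tr}(\Pi_*)=r^*$, and ${\rm tr}(\Pi)=r$ unless $\tau=0$, we obtain
\begin{align*}
 \|G\Pi_*\|_F^2&\le\lambda^2c+(\lambda+\beta\tau)^2(r^*-c)
   \le\big(\lambda\sqrt{r^*}+\beta\tau\sqrt{r^*-c}\,\big)^2,\\
 \|H_2\|_F^2&\ge\tau^2(r-c)\ge\rho^{-2}\tau^2(r^*-c).
\end{align*}
The second line says that $\tau\sqrt{r^*-c}\le\rho\|H_2\|_F$. Substituting this into the first proves the claim.
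\end{proof}

We can now prove \cite[Theorem 3.1]{TPB19}, with $\beta/\alpha\le1.38$ relaxed to $\beta/\alpha<2$.

\begin{theorem}\label{thm-main}
Suppose that $f$ has the $(2r^*,2r^*)$-RSC/RSS with moduli $\alpha,\beta$, where $\beta/\alpha<2$. Put $\widehat\gamma:=32/(2\alpha-\beta)^2$. For any $\lambda>0$ and $r\ge r^*$, every second-order critical point $(U,V)$ of $\Phi_\lambda$ with $\rank(UV^\T)\le r^*$ satisfies
\begin{equation}\label{main}
\begin{aligned}
 2\|UV^\T-M^*\|_F^2&\le\|WW^\T-W^*{W^*}^\T\|_F^2\\
 &\le\widehat\gamma\,r^*\|\Xi(M^*)\|^2
 \le2\widehat\gamma\,r^*\big[\lambda^2+\|\nabla f(M^*)\|^2\big].
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
The matrix $H$ and all points of the segment $[M^*,X]$ have rank at most $2r^*$. Integrating the RSC along this segment and applying Lemma \ref{lem-key} with $\rho\le1$, we get
\begin{align*}
 \alpha\|H\|_F^2\le\langle G-G^*,H\rangle
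 &=\langle G\Pi_*,H_1\rangle+\langle G,H_2\rangle-\langle G^*,H\rangle\\
 &\le\big(\lambda\sqrt{r^*}+\beta\|H_2\|_F\big)\|H_1\|_F+\sqrt{2r^*}\,\|G^*\|\|H\|_F\\
 &\le\frac{\beta}{2}\|H\|_F^2+\sqrt{2r^*}\,\big(\lambda+\|G^*\|\big)\|H\|_F.
\end{align*}
Thus $4\|H\|_F^2\le\widehat\gamma\,r^*\|\Xi(M^*)\|^2$.

The passage to $WW^\T$ is a standard expansion (cf.\ \cite{GJZ17,LZT16}). Both pairs are balanced, so $\|UU^\T\|_F=\|VV^\T\|_F=\|X\|_F$, and likewise for $U^*,V^*,M^*$. Also $\langle X,M^*\rangle=\langle U^\T U^*,V^\T V^*\rangle$. Therefore
\[
 \|UU^\T-U^*{U^*}^\T\|_F^2+\|VV^\T-V^*{V^*}^\T\|_F^2
 =2\|H\|_F^2-2\|U^\T U^*-V^\T V^*\|_F^2.
\]
The left side is the contribution of the diagonal blocks of $WW^\T-W^*{W^*}^\T$, whose other blocks are $H$ and $H^\T$. Hence $2\|H\|_F^2\le\|WW^\T-W^*{W^*}^\T\|_F^2\le4\|H\|_F^2$. The last inequality of \eqref{main} is $(a+b)^2\le2(a^2+b^2)$.
\end{proof}

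\begin{remark}
{\bf(i)} The statement in \cite{TPB19} omits the factor $r^*$ in front of $\|\Xi(M^*)\|^2$. This is a misprint, since the factor appears in the proof there and in the final term of the bound. It cannot be dropped. Let $f(Y)=\frac12\|Y-M^*\|_F^2$, where all nonzero singular values of $M^*$ equal $1$, and let $r=r^*$ and $\lambda<1$. The global minimizer $W=\sqrt{1-\lambda}\,W^*$ has $\|WW^\T-W^*{W^*}^\T\|_F^2=4r^*\lambda^2$, while $\|\Xi(M^*)\|=\lambda$.

\medskip\noindent
{\bf(ii)} At $\beta/\alpha=1.38$ we have $\widehat\gamma<84/\alpha^2$, whereas the constant produced by the proof in \cite{TPB19} exceeds $8\times10^4/\alpha^2$.

\medskip\noindent
{\bf(iii)} Lemma \ref{lem-key} implies $\langle G,H\rangle\le\frac12\beta\rho\|H\|_F^2+\lambda\sqrt{r^*}\|H\|_F$. The analogue for $\lambda=0$ follows from \cite{HLB18} and the relative concavity bound of Liu and Barber \cite{LB20}. Comparing traces of projectors is itself a classical device in the theory of principal angles. The simplification comes from applying it directly to $G^\T G$ and $X^\T X$.
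\end{remark}

\subsection{Extension to the sharp threshold}\label{sec3.1}

Lemma \ref{lem-key} treats $H_1$ and $H_2$ separately, so we are free to weight them differently. This raises the threshold.

\begin{theorem}\label{thm-sharp}
Let $k\ge1$ be an integer. Suppose that $f$ has the $(k+r^*,k+r^*)$-RSC/RSS with moduli $\alpha,\beta$, where $\beta/\alpha<1+2\sqrt{r/r^*}$. For any $\lambda>0$, every second-order critical point of $\Phi_\lambda$ with $\rank(UV^\T)\le k$ satisfies
\[
 \|UV^\T-M^*\|_F\le\frac{8\theta}{2\alpha-\rho(\beta-\alpha)},\qquad
 \theta:=\sqrt{r^*}\big(\lambda+\|G^*\|\big)+\sqrt{k}\,\max\big(0,\|G^*\|-\lambda\big).
\]
\end{theorem}
\begin{proof}
Let $P_*$ be the projector onto ${\rm col}(M^*)$. Transposing the problem if necessary, we may assume $\|(I-P_*)U\|_F\le\|(I-\Pi_*)V\|_F$. The matrix $Z:=(I-P_*)UV^\T(I-\Pi_*)$ then has $\|Z\|_*\le\|(I-\Pi_*)V\|_F^2$, so $\langle G,H_2\rangle\le-\lambda\|Z\|_*$ by Lemma \ref{lem-key}. Moreover $H_2=P_*H_2+Z$ and $\|Z\|_*\le\sqrt{k}\|H_2\|_F$, while $H_1$ and $P_*H_2$ have rank at most $r^*$. Using Lemma \ref{lem-key} again,
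\begin{align*}
 \langle G-G^*,H_1\rangle&\le\beta\rho\|H_1\|_F\|H_2\|_F+\theta\|H_1\|_F,\\
 \langle G-G^*,H_2\rangle&\le\sqrt{r^*}\|G^*\|\|H_2\|_F+\big(\|G^*\|-\lambda\big)\|Z\|_*\le\theta\|H_2\|_F.
\end{align*}
Put $s:=1+\rho$ and $H_\pm:=H_1\pm sH_2=H\big(\Pi_*\pm s(I-\Pi_*)\big)$. Both matrices have rank at most $k+r^*$ and F-norm $N:=(\|H_1\|_F^2+s^2\|H_2\|_F^2)^{1/2}\ge\|H\|_F$. Consider the symmetric bilinear form $\mathcal B:=\int_0^1\nabla^2f(M^*+tH)\,dt$, for which $\mathcal B(H,\cdot)=\langle G-G^*,\cdot\rangle$. The RSC/RSS and the two estimates above give
\begin{align*}
 \big[(s+1)^2\alpha-(s-1)^2\beta\big]N^2
 &\le(s+1)^2\mathcal B(H_+,H_+)-(s-1)^2\mathcal B(H_-,H_-)\\
 &=4s\,\mathcal B(H_1+H_2,\,H_1+s^2H_2)\\
 &\le4s\beta\rho\|H_1\|_F\|H_2\|_F+4s\theta\big(\|H_1\|_F+s^2\|H_2\|_F\big)\\
 &\le2\beta\rho N^2+4s(s+1)\theta N.
\end{align*}
Since $(s-1)^2+2\rho=\rho(s+1)$, this yields $[2\alpha-\rho(\beta-\alpha)]N\le4s\theta\le8\theta$.
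\end{proof}

\begin{remark}
With $k=r^*$, this extends \eqref{main} to all $\beta/\alpha<3$, with another $\widehat\gamma$ depending only on $\alpha$ and $\beta$. With $k=r$ the rank condition is void, and we recover the bound of \cite[Theorem 2]{MZ26} for $\lambda>0$, up to absolute constants. That paper also treats general losses and shows that the threshold is optimal, so we claim only the derivation. Absorbing the noise on $Z$ into the penalty is the usual device in the analysis of nuclear norm regularization \cite{NW11}.
\end{remark}

\section{KL property of exponent $1/2$}\label{sec4}

In this section $f(X)=\frac12\|X-M\|_F^2$ and $r<\min(n,m)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M$, and set $\sigma_0=+\infty$. The next statement contains \cite[Theorem 4.1]{TPB19}, with one restriction on the radius removed. The method is the standard one of checking that the Hessian is positive definite transversally to the orbit of a minimizer; see \cite{RB25,JO26}.

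\begin{theorem}\label{thm-KL}
Suppose that $\sigma_r>\sigma_{r+1}$ and $0<\lambda\notin\{\sigma_1,\ldots,\sigma_r\}$. Let $p$ be the number of $i\le r$ with $\sigma_i>\lambda$, let $\overline W$ be a global minimizer of $\Phi_\lambda$, and let
$0<\delta\le\min\big\{\frac{\sqrt{\sigma_p-\lambda}}{2},\frac{\sigma_r-\sigma_{r+1}}{4\sqrt{\sigma_1}}\big\}$.
Then there is $\eta>0$ such that
\begin{equation}\label{KL}
 \|\nabla\Phi_\lambda(W)\|_F^2\ge\eta\big[\Phi_\lambda(W)-\Phi_\lambda(\overline W)\big]
\end{equation}
on the ball $\|W-\overline W\|_F\le\delta$.
\end{theorem}
\begin{proof}
Both sides of \eqref{KL} are invariant under $W\mapsto WR$ with $R$ orthogonal.

\medskip\noindent
{\bf Step 1: critical points in the ball are global minimizers.}
Rotate a critical point so that $U^\T U=V^\T V=\Diag(d)$ with $d_1\ge\cdots\ge d_r$. Then \eqref{first} reads
\[
 MV=U\big(\Diag(d)+\lambda I\big),\qquad M^\T U=V\big(\Diag(d)+\lambda I\big).
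\]
So the nonzero columns of $U$ and $V$, once normalized, are orthonormal singular pairs of $M$ with singular values $d_j+\lambda$, and $\Phi_\lambda(W)=\frac12\|M\|_F^2-\frac12\sum_jd_j^2$. Conversely, any family of at most $r$ orthonormal singular pairs with singular values above $\lambda$ gives a critical point. As $\Phi_\lambda$ is coercive, its global minimizers are the critical points with $d_j=\max(0,\sigma_j-\lambda)$ for all $j\le r$.

For a critical point in the ball, Weyl's inequality gives $\sqrt{d_j}\ge\sqrt{\sigma_j-\lambda}-\delta>0$ for $j\le p$. If $p<r$, then $M$ has only $p$ singular values above $\lambda$, and all of them are used. If $p=r$, then $d_r+\lambda\ge\sigma_r-2\delta\sqrt{\sigma_1}>\sigma_{r+1}$, so the $r$ largest are used. In both cases the point is a global minimizer.

Near a noncritical point, \eqref{KL} holds for some $\eta$ by continuity. By compactness it remains to prove \eqref{KL} near an arbitrary global minimizer, again denoted by $\overline W=(\overline U;\overline V)$.

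\medskip\noindent
{\bf Step 2: the Hessian is positive definite on $\mathcal S:=\{\Delta\mid\overline W^\T\Delta\text{ is symmetric}\}$.}
By Step 1, after orthogonal changes of bases in $\R^n$, $\R^m$ and $\R^r$, the matrix $M$ is diagonal with entries $\sigma_i$, and $\overline U,\overline V$ vanish outside their upper left $p\times p$ block $D:=\Diag(\sqrt{\sigma_1-\lambda},\ldots,\sqrt{\sigma_p-\lambda})$. Then $-\nabla f(\overline U\,\overline V^\T)$ is block diagonal, with blocks $\lambda I_p$ and a matrix of spectral norm $\sigma_{p+1}$. Partition
\[
 \Delta_U=\begin{pmatrix}A_1&B_1\\C_1&F_1\end{pmatrix},\qquad
 \Delta_V=\begin{pmatrix}A_2&B_2\\C_2&F_2\end{pmatrix},\qquad A_1,A_2\in\R^{p\times p}.
\]
Omitting the terms whose blocks are empty, we get from \eqref{second} that
\begin{align*}
 \nabla^2\Phi_\lambda(\overline W)(\Delta,\Delta)\ge{}&
 \|A_1D+DA_2^\T\|_F^2+\lambda\|A_1-A_2\|_F^2+\lambda\|B_1-B_2\|_F^2\\
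 &+\sum_{i=1}^2\Big[(\sigma_p-\sigma_{p+1})\|C_i\|_F^2+(\lambda-\sigma_{p+1})\|F_i\|_F^2\Big].
\end{align*}
The blocks $F_i$ occur only if $p<r$, so every coefficient present is positive. Suppose that the right side vanishes for some $\Delta\in\mathcal S$. Then $C_i=0$, $F_i=0$, $A_1=A_2=:A$, $B_1=B_2=:B$, and $AD$ is skew-symmetric. The symmetry of
$\overline W^\T\Delta=2\left(\begin{smallmatrix}DA&DB\\0&0\end{smallmatrix}\right)$
forces $B=0$ and makes $DA$ symmetric. Hence
$\|DA\|_F^2={\rm tr}\,(DA)^2={\rm tr}\,(AD)^2=-\|AD\|_F^2$, and $\Delta=0$.

\medskip\noindent
{\bf Step 3: the local inequality.}
Given $W$ near $\overline W$, replace it by the point $WR$ of its orbit nearest to $\overline W$. Optimality in $R$ makes $\overline W^\T W$ symmetric, so $\Delta:=W-\overline W\in\mathcal S$. By Step 2 and Taylor's theorem, there are $c_1,c_2>0$ such that, for all small $\Delta\in\mathcal S$,
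\[
 \langle\nabla\Phi_\lambda(W),\Delta\rangle\ge c_1\|\Delta\|_F^2
 \quad\text{and}\quad
 \Phi_\lambda(W)-\Phi_\lambda(\overline W)\le c_2\|\Delta\|_F^2.
\]
Thus \eqref{KL} holds near $\overline W$ with $\eta=c_1^2/c_2$.
\end{proof}

\section{Conclusion}\label{sec5}

The error bound of Tao, Pan and Bi follows from one rank-one test of the Hessian and a comparison of the traces of two projectors. This proof needs weaker hypotheses than the original, and reweighting the two parts of the error carries it to the sharp threshold. It relies on the exact equations \eqref{first}, and we have not examined whether it stays as short for approximate critical points.

\end{document}
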